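# Low-Rank Approximation under Anchored Rank Growth: Hardness and an Approximate Eckart–Young Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares problem of enlarging a frozen pair of row and column subspaces by $d$ directions each. Without frozen directions, the truncated SVD solves it. With them, we prove that the optimal squared error is NP-hard to approximate within some constant factor above one, even for positive semidefinite matrices. We then establish an approximate Eckart–Young theorem: an explicit concave maximization of eigenvalue tails determines the optimal squared error within a factor $(1+\sqrt2)/2\approx1.207$. A polynomial-time algorithm comes arbitrarily close to this factor with exactly $d$ new directions, improving on the factor $2$ of the higher-order SVD. As consequences, we identify the order of the optimization error achievable efficiently in anchored transfer denoising, and we bound the best efficiently achievable leading constant under inexact anchors.

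**Keywords:** Transfer learning; anchored low-rank approximation; hardness of approximation; convex relaxation; exact-rank rounding.

## 1 Introduction

A learned representation is often extended instead of replaced. Its existing directions are frozen, and a few new ones are fitted to new data. When nothing is frozen, the Eckart–Young theorem identifies the best directions. Whether the best *additional* directions can also be found is a separate question.

Chen, Chai, Liu and Yan (2026) build a transfer estimator on this operation. They freeze source row and column subspaces, add $d$ innovation directions on each side, and refit every coefficient. Their guarantee holds for approximate least-squares minimizers and contains an optimization error $\varepsilon_{\rm opt}$. Their solver uses a spectral update, which they note need not be optimal and carries no gap certificate.

This paper asks **whether anchored rank growth has an Eckart–Young theorem**. In the Frobenius norm, no efficiently computable exact version exists unless $\mathsf P=\mathsf{NP}$. An approximate version holds with constant $(1+\sqrt2)/2$.

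**Novelty and technical challenges.** Hardness proofs for tensor or weighted low-rank approximation store a graph in many slices or in a weight pattern. The anchored problem has neither. It is orthogonally invariant, and its two sides interact through a single matrix. We first encode a graph in fourteen commutators using property (T). We then simulate all fourteen with one matrix, through a second-order perturbation whose coefficients form an invertible Cauchy matrix.

For the algorithm, the difficulty is the rank budget, since thresholding a convex relaxation meets it only on average. We show that a single coupling matrix allows both ranks to be made exact at arbitrarily small cost.

**Scope and limitations.** The upper bounds hold for every matrix, without incoherence or eigengap conditions. We study the low-rank subproblem, with the sparse component held fixed. The hardness results are worst-case and concern fits that respect the rank budget. We do not determine the exact approximation threshold.

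**Contributions.**

- We prove that anchored least squares has no polynomial-time approximation scheme unless $\mathsf P=\mathsf{NP}$ (Theorem 4.1).
- We give a computable certificate and an exact-rank algorithm with ratio $(1+\sqrt2)/2+\epsilon$ (Theorem 4.2).
- We show that the efficiently achievable $\varepsilon_{\rm opt}$ has order exactly $d\|W\|_2^2$ under noise $W$ (Corollary 4.4), and we carry the approximation ratio over to denoising (Corollary 5.1).

### 1.1 Related Work and Our Distinction

**Constrained Low-Rank Approximation.** Closed forms are known when some columns are preserved (Golub et al., 1987), and when the row and column spaces must *lie in* given subspaces (Friedland and Torokhti, 2007). Noferini and Poloni (2026) survey such problems. Our fitting spaces must instead *contain* given subspaces on both sides. To our knowledge, the complexity of this problem has not been studied.

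**Tensor Approximation.** The higher-order SVD argument of De Lathauwer et al. (2000) applies here and gives ratio $2$, the best earlier guarantee we know. Fahrbach and Ghadiri (2025) show that this analysis is tight. The hardness results of Hillar and Lim (2013) and Gillis and Glineur (2011) use general tensors or general weights, and do not cover our problem.

**Relaxation and Rounding.** Convex relaxations over projectors are developed by Bertsimas et al. (2022). Harmonic means of left and right weights appear in Kümmerle and Sigl (2018). Ding (2026) combines a semidefinite relaxation with spectral thresholding for a nearness problem in which the projector's rank is free. We do not claim this template as new. Our addition is rounding to two prescribed ranks, which adapts pipage rounding (Ageev and Sviridenko, 2004) by changing bases between steps.

**Tools for Hardness.** Second-order simulation is borrowed from the perturbation gadgets of Kempe et al. (2006). Applying property (T) to a conjugation action follows Lubotzky and Zelmanov (2008).

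## 2 Problem Setup and Anchored Model

### 2.1 Anchored Rank Growth

Let $U_0\in\mathbb R^{p\times r_1}$ and $V_0\in\mathbb R^{q\times r_1}$ be orthonormal anchors. Put $m=p-r_1$ and $n=q-r_1$, and let $1\le d<\min\{m,n\}$. The anchored model is
$$
\mathcal A_d=\bigl\{[U_0\ U_\Delta]\,G\,[V_0\ V_\Delta]^\top\bigr\},
$$
where $U_\Delta,V_\Delta$ have $d$ orthonormal columns orthogonal to the anchors, and $G$ is unrestricted. Given $M\in\mathbb R^{p\times q}$, we study
$$
\mathrm{OPT}(M)=\min_{L\in\mathcal A_d}\|M-L\|_F^2 .
$$
Up to a factor $\tfrac12$, this is program (3.1) of Chen et al. (2026) without sparse edits or an incoherence constraint.

### 2.2 Reduction to Three Blocks

In orthonormal bases that begin with the anchors, write
$$
M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&C\end{bmatrix},\qquad A=M_{21}M_{21}^\top,\qquad B=M_{12}^\top M_{12}.
$$
In these bases,
$$
L\in\mathcal A_d\iff \operatorname{rank}[L_{21}\ L_{22}]\le d\ \text{ and }\ \operatorname{rank}\begin{bmatrix}L_{12}\\L_{22}\end{bmatrix}\le d. \tag{2.1}
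$$
Let $P$ and $Q$ be the rank-$d$ orthogonal projectors onto the innovation spaces in $\mathbb R^m$ and $\mathbb R^n$. The best fit with these spaces, and its loss, are
$$
L(P,Q)=\begin{bmatrix}M_{11}&M_{12}Q\\PM_{21}&PCQ\end{bmatrix},\qquad
\ell(P,Q)=\langle A,I-P\rangle+\langle B,I-Q\rangle+\|C\|_F^2-\|PCQ\|_F^2. \tag{2.2}
$$

**Inherited–innovation interactions.** If $M_{12}=0$, one SVD of $[M_{21}\ C]$ gives the optimal $P$, and any $Q$ covering the row space of $PC$ is optimal. The cases $M_{21}=0$ and $C=0$ are equally simple. The difficulty arises only when all three blocks are present.

*Remark 2.1 (Padding).* Appending zero rows or columns to $M$, inside or outside the anchors, does not change $\mathrm{OPT}$. Indeed, (2.1) is preserved both by zero-padding $L$ and by deleting the appended rows and columns.

## 3 Approximation Method: Relaxation and Exact-Rank Rounding

### 3.1 Two Extensions of the Loss

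We relax the pair $(I-P,I-Q)$ to a point of
$$
\mathcal D=\{X=(X_1,X_2):\ 0\preceq X_1\preceq I_m,\ \ 0\preceq X_2\preceq I_n,\ \ \operatorname{tr}X_1=m-d,\ \ \operatorname{tr}X_2=n-d\}.
$$
Take eigendecompositions $X_1=\sum_ix_iu_iu_i^\top$ and $X_2=\sum_jy_jv_jv_j^\top$, and set $c_{ij}=u_i^\top Cv_j$. With $0/0=0$, define
$$
\begin{aligned}
\Phi(X)&=\langle A,X_1\rangle+\langle B,X_2\rangle+\sum_{i,j}c_{ij}^2\,\frac{x_i^2+y_j^2}{x_i+y_j},\\
\Psi(X)&=\langle A,X_1\rangle+\langle B,X_2\rangle+\sum_{i,j}c_{ij}^2\max\{x_i,y_j\}.
\end{aligned}
$$
Grouping terms by eigenspace shows that neither function depends on the choice of eigenbases. Both equal $\ell(P,Q)$ at $X=(I-P,I-Q)$. We will show that $\Phi$ is convex and that $\Psi$ can be rounded.

### 3.2 Anchored Rounding Algorithm

Write $\nu=m+n$ and $z=(x,y)\in[0,1]^\nu$. The **two-SVD fit** $(\widehat P,\widehat Q)$ uses the top $d$ left singular vectors of $[M_{21}\ C]$ and the top $d$ right singular vectors of $\begin{bmatrix}M_{12}\\C\end{bmatrix}$.

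**Algorithm 1** (input: $M$, the anchors, $d$, and $\epsilon\in(0,1]$).

1. Compute $\ell_0=\ell(\widehat P,\widehat Q)$. If $\ell_0=0$, return the two-SVD fit.
2. Find $X\in\mathcal D$ with $\Phi(X)\le\min_{\mathcal D}\Phi+\epsilon\ell_0/8$.
3. Set $\gamma=\epsilon\ell_0/\nu$ and $J=\Psi+\gamma\sum_az_a(1-z_a)$. Alternate the following updates, stopping as soon as $z\in\{0,1\}^\nu$.
   - **Merge.** Keep the eigenbases, both traces, and a sorted order of $z$ fixed. Move to a vertex of the resulting polytope that minimizes $J$.
   - **Split.** For each fractional eigenvalue, diagonalize $C$ between the corresponding eigenspaces of $X_1$ and $X_2$. Then lower $J$ by the trace-preserving move in the proof of Lemma B.2.
4. Return $L(I-X_1,I-X_2)$.

### 3.3 Computational Complexity and Practical Considerations

Running times count arithmetic operations and treat eigendecompositions as polynomial-time primitives. Step 3 takes $O(\nu^5/\epsilon)$ rounds. Step 2 can use the ellipsoid method, whose cost also depends polynomially on $\log(\|M\|_F^2/\ell_0)$. For rational input this logarithm is polynomial in the input length, because a nonzero $\ell_0$ is at least the square of a nonzero singular value of a rational matrix.

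These bounds are not optimized, and we report no experiments. Section 5 reduces $\nu$ to $O(d/\epsilon^2)$.

## 4 Theoretical Guarantees

**Notation.** Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order. Throughout, $\rho=(1+\sqrt2)/2$.

**Theorem 4.1 (Hardness of anchored least squares).** *There is a universal $c>0$ such that it is NP-hard to approximate $\mathrm{OPT}(M)$ within a factor $1+c$, or within an additive error $cd$. For every fixed $\theta>0$, this holds for rational $M$ with $0\preceq M\preceq I$, equal coordinate anchors, $p=q=2r_1$, and $d\le\min\{r_1/2,\,p^\theta\}$.*

The proof is in Appendix A. The hard instances are covariance matrices with a small rank increment.

**Main approximation bound.** For $Z\in\mathbb R^{m\times n}$, define
$$
\Lambda(Z)=\sum_{i>d}\lambda_i\bigl(A+CC^\top-2ZZ^\top\bigr)+\sum_{j>d}\lambda_j\bigl(B+C^\top C-2(C-Z)^\top(C-Z)\bigr).
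$$

**Theorem 4.2 (Approximate Eckart–Young theorem).** *The function $\Lambda$ is concave and attains its maximum $\Lambda^\star$. For every $M$,*
$$
\Lambda^\star\le\mathrm{OPT}(M)\le\frac{1+\sqrt2}{2}\,\Lambda^\star .
$$
*Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. It returns $\widehat L\in\mathcal A_d$ with*
$$
\|M-\widehat L\|_F^2\le(\rho+\epsilon)\,\mathrm{OPT}(M).
$$

The proof is in Appendix B. Each $Z$ yields a lower bound that can be checked by two eigenvalue computations, so it certifies the gap of any solver. Without anchors, $Z=C/2$ gives the Eckart–Young value $\sum_{i>d}\sigma_i(C)^2$.

**Additive error and the spectral norm.** Put
$$
\sigma_L=\sigma_{d+1}\bigl([M_{21}\ C]\bigr),\qquad \sigma_R=\sigma_{d+1}\Bigl(\begin{bmatrix}M_{12}\\C\end{bmatrix}\Bigr).
$$

**Lemma 4.3 (Two-SVD fit).**

1. $\ell(\widehat P,\widehat Q)\le2\,\mathrm{OPT}(M)$.
2. $\ell(\widehat P,\widehat Q)\le\mathrm{OPT}(M)+2d\min\{\sigma_L,\sigma_R\}^2$.
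3. $\min_{L\in\mathcal A_d}\|M-L\|_2=\max\{\sigma_L,\sigma_R\}$, *and the spaces $\widehat P,\widehat Q$ attain this value with suitable coefficients.*

Part 1 is the classical higher-order SVD bound. Part 3 follows directly from Parrott's theorem, and shows that an exact Eckart–Young formula does survive in the spectral norm.

**Corollary 4.4 (Achievable optimization error).** *Let $Y=L+W$ with $L\in\mathcal A_d$, and let $\varepsilon_{\rm opt}=\frac12\{\|Y-\widehat L\|_F^2-\mathrm{OPT}(Y)\}$. The two-SVD fit has*
$$
\varepsilon_{\rm opt}\le d\|W\|_2^2 .
$$
*Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm with output in $\mathcal A_d$ guarantees $\varepsilon_{\rm opt}\le\frac c2d\|W\|_2^2$. This remains true for the full program of Chen et al. (2026) under their Assumption 1.*

Thus their exact estimator is NP-hard to compute. In the low-rank subproblem, however, the unavoidable optimization error has the same order as the innovation term $d\|W\|_2^2$ already present in their statistical bound.

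**Quantitative comparison.** Take $d=1$, anchors $e_1$, and
$$
M=\begin{bmatrix}0&0&a\\0&1&0\\a&0&0\end{bmatrix},
$$
an anchored version of an example of Fahrbach and Ghadiri (2025). Adding $e_3$ on both sides gives loss $1$, while adding $e_2$ gives loss $2a^2$. The spectral update of Chen et al. uses the SVD of $C$ and selects $e_2$ for every $a$. For $0<a<1$, the two-SVD fit also selects $e_2$, and alternating minimization over $P$ and $Q$ stays there.

| Method | Worst-case ratio of squared errors |
|---|---|
| SVD of $C$ | unbounded |
| Two-SVD fit, with or without alternating refinement | $2$ |
| Algorithm 1 | at most $1.2072+\epsilon$ |
| Any polynomial-time method, if $\mathsf P\ne\mathsf{NP}$ | at least $1+c$ |

## 5 Application to Denoising with Inexact Anchors

Let $Y=\Theta+W$, with $\Theta$ and $W$ arbitrary. Estimated or drifting anchors place $\Theta$ outside $\mathcal A_d$, so every anchored estimator has squared error at least $\mathrm{OPT}(\Theta)$. Chen et al. (2026) control this cost up to an unspecified constant. We ask which constant can be achieved efficiently.

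**Estimator: blockwise truncation and anchored rounding.** Form a pilot matrix $T$ by keeping $Y_{11}$ and truncating each of the other three blocks of $Y$ to rank $k=d+\lceil10^4d/\epsilon^2\rceil$. Apply Algorithm 1 to $T$ with accuracy $\epsilon/2$.

**Corollary 5.1 (Leading constant under misspecification).** *For $\epsilon\in(0,1]$, the estimator $\widehat L\in\mathcal A_d$ satisfies*
$$
\|\widehat L-\Theta\|_F^2\le(\rho+\epsilon)\,\mathrm{OPT}(\Theta)+\|U_0^\top WV_0\|_F^2+O(\epsilon^{-3})\,d\|W\|_2^2 .
$$
*After the three truncated SVDs, the anchored problem has dimension $\nu=O(d/\epsilon^2)$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time estimator with values in $\mathcal A_d$ achieves leading constant $1+c$, whatever constants multiply the noise terms.*

*Remark 5.2 (Role of the budget).* Truncating the three blocks of $M$ to rank $d$ gives loss at most $\mathrm{OPT}(M)$, but uses up to $2d$ innovation directions per side. The hardness is therefore a cost of keeping the representation within its budget.

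## 6 Conclusion

Freezing directions on both sides turns low-rank least squares from an SVD into a problem with no polynomial-time approximation scheme, unless $\mathsf P=\mathsf{NP}$. An eigenvalue-tail formula nevertheless survives within a factor $(1+\sqrt2)/2$, and this factor is achievable at the exact rank. Our hardness constant is small and not optimized. The true threshold between $1+c$ and $(1+\sqrt2)/2$ remains open.

## References

- Ageev, A. and Sviridenko, M. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*
- Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*
- Bekka, B., de la Harpe, P. and Valette, A. (2008). *Kazhdan's Property (T).* Cambridge University Press.
- Bertsimas, D., Cory-Wright, R. and Pauphilet, J. (2022). Mixed-projection conic optimization. *Oper. Res.*
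- Chen, E., Chai, J., Liu, X. and Yan, Y. (2026). Transfer denoising of low-rank plus sparse matrices under ambient and rank growth. arXiv:2601.21873.
- De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*
- Ding, C. (2026). A note on approximate projection onto the semidefinite complementarity set. arXiv:2611.29199.
- Fahrbach, M. and Ghadiri, M. (2025). A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.
- Friedland, S. and Torokhti, A. (2007). Generalized rank-constrained matrix approximations. *SIAM J. Matrix Anal. Appl.*
- Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*
- Golub, G., Hoffman, A. and Stewart, G. (1987). A generalization of the Eckart–Young–Mirsky matrix approximation theorem. *Linear Algebra Appl.*
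- Hillar, C. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *J. ACM.*
- Kempe, J., Kitaev, A. and Regev, O. (2006). The complexity of the local Hamiltonian problem. *SIAM J. Comput.*
- Kümmerle, C. and Sigl, J. (2018). Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. *J. Mach. Learn. Res.*
- Lubotzky, A. and Zelmanov, E. (2008). Dimension expanders. *J. Algebra.*
- Noferini, V. and Poloni, F. (2026). Matrix nearness problems revisited. arXiv:2610.40313.
- Parrott, S. (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*

## Appendix A. Proof of Theorem 4.1

We use two published results.

**(F1)** For some $c_0>0$, it is NP-hard to approximate the maximum cut of an $s$-vertex graph of maximum degree three within additive error $c_0s$ (Alimonti and Kann, 2000, with the PCP theorem).

**(F2)** The group $\mathrm{SL}_3(\mathbb Z)$ has property (T) (Kazhdan; see Bekka et al., 2008). That is, for each finite generating set $\mathcal G$ there is $\kappa>0$ such that
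$$
\sum_{g\in\mathcal G}\|\pi(g)\xi-\xi\|^2\ge\kappa\|\xi\|^2
$$
for every orthogonal representation $\pi$ and every $\xi$ orthogonal to its invariant vectors.

Write $[F,X]=FX-XF$ and $K=14$. All implicit constants in this appendix are universal.

### A.1 From cuts to fourteen commutators

**Lemma A.1.** *There are fixed integers $w_1,\dots,w_K$ and $c_1>0$ with the following property. Given symmetric $N\times N$ permutation matrices $F_1,\dots,F_K$, it is NP-hard to approximate*
$$
\varphi^\star=\max_X\varphi(X),\qquad \varphi(X)=\sum_{k=1}^Kw_k\|[F_k,X]\|_F^2,
$$
*within $c_1N$. The maximum is over orthogonal projectors of any rank.*

*Proof.* Take a graph as in (F1), with $s$ large and maximum cut $\mathrm{MC}$.

**Vertex blocks.** Assign distinct primes $t_v\in[s^2,2s^2]$ to the vertices. Enough exist by the prime number theorem. Let $\Omega_v$ be the projective plane over $\mathbb F_{t_v}$, and put $h=s^4$. Then $h\le|\Omega_v|\le5h$, so the disjoint union of the $\Omega_v$ has size $N\le5hs$. The group $\mathrm{SL}_3(\mathbb Z)$ acts on this union by reduction modulo each prime.

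Let $D_i$ be the $3\times3$ diagonal matrix with $1$ in position $i$ and $-1$ elsewhere, and let $E_{ij}$ denote the matrix units. The nine matrices $D_i$ and $D_i(I+E_{ij})$, $i\neq j$, are involutions. They generate all elementary matrices, and hence the group. Let $F_1,\dots,F_9$ be their permutation matrices, which are symmetric.

For $v\ne v'$, elementary matrices and the Chinese remainder theorem show that the group maps onto $\mathrm{SL}_3(\mathbb F_{t_v})\times\mathrm{SL}_3(\mathbb F_{t_{v'}})$. It is therefore transitive on $\Omega_v\times\Omega_{v'}$. It is also 2-transitive on each $\Omega_v$. Hence the matrices commuting with $F_1,\dots,F_9$ are spanned by the block identities $I_v$ and the $s^2$ all-ones blocks.

**Edges.** Greedily partition the edges into five matchings, indexed by $k=10,\dots,14$. For each edge $vv'$ in matching $k$, let $F_k$ exchange the first $h$ points of $\Omega_v$ with those of $\Omega_{v'}$. It fixes all other points. Put $g(X)=\sum_{k\ge10}\|[F_k,X]\|_F^2$. For $X_0=\sum_vx_vI_v$,
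$$
g(X_0)=2h\sum_{\text{edges }vv'}(x_v-x_{v'})^2. \tag{A.1}
$$
Set $w_k=1$ for $k\ge10$ and $w_k=-\lambda$ for $k\le9$, where $\lambda=\lceil1000/(\kappa c_0)\rceil$. The indicator of a maximum cut gives $\varphi^\star\ge2h\,\mathrm{MC}$.

**Upper bound.** Let $X$ be any projector, and let $\bar X$ be the average of its conjugates under the finite permutation group generated by $F_1,\dots,F_9$. This average is the orthogonal projection of $X$ onto the commutant. With $\delta=\|X-\bar X\|_F$, applying (F2) to the conjugation action gives
$$
\sum_{k\le9}\|[F_k,X]\|_F^2\ge\kappa\delta^2.
$$

Write $\bar X=X_0+S$, where $X_0=\sum_vx_vI_v$ and $S$ is a combination of all-ones blocks. We have $0\preceq\bar X\preceq I$, and $\bar X$ acts as $x_v$ on mean-zero vectors supported in $\Omega_v$. Thus $x_v\in[0,1]$ and $\|S\|_2\le1$. Since $\operatorname{rank}S\le s$, it follows that $\|X-X_0\|_F\le\delta+\sqrt s$.

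Convexity of (A.1) on the cube gives $g(X_0)\le2h\,\mathrm{MC}$. Also, $\|[F_k,X']\|_F=\|F_kX'F_k-X'\|_F\le\sqrt N$ whenever $0\preceq X'\preceq I$. Hence $|g(X)-g(X_0)|\le20\sqrt N\,\|X-X_0\|_F$. For large $s$,
$$
\begin{aligned}
\varphi(X)&\le2h\,\mathrm{MC}+20\sqrt{Ns}+20\sqrt N\,\delta-\lambda\kappa\delta^2\\
&\le2h\,\mathrm{MC}+45s\sqrt h+\frac{500hs}{\lambda\kappa}\ \le\ 2h\,\mathrm{MC}+c_0hs .
\end{aligned}
$$
Take $c_1=c_0/5$. An estimate of $\varphi^\star$ within $c_1N\le c_0hs$ then determines $\mathrm{MC}$ within $c_0s$. $\square$

### A.2 From fourteen matrices to one

The matrices below involve square roots of well-conditioned positive definite matrices. They can be computed to any number of digits in polynomial time, and we round them at the end.

**Lemma A.2.** *There are constants $b_0,c_2>0$ with the following property. Given symmetric $A_0,C_0\in\mathbb R^{2d\times2d}$ of spectral norm at most $b_0$, it is NP-hard to approximate*
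$$
\max_{P}\ \bigl\{\operatorname{tr}(A_0P)+\|PC_0P\|_F^2\bigr\} \tag{A.2}
$$
*within $c_2d$. The maximum is over rank-$d$ orthogonal projectors.*

*Proof.* **A Cauchy representation.** Start from an instance of Lemma A.1. The $K\times K$ matrix $\Gamma_{kl}=1/(k+l)$ is invertible, being the Gram matrix of the functions $t^{k-1/2}$ on $[0,1]$. Define
$$
G_l=-2\sum_j(\Gamma^{-1})_{lj}w_jF_j,\qquad\text{so that}\qquad\sum_l\Gamma_{kl}G_l=-2w_kF_k .
$$
Fix a constant $\beta\ge2$ with $\beta\ge1+\|G_l\|_2$ for all $l$. For $1\le k,l\le K$, set
$$
R_k=(\beta I+F_k)^{1/2},\qquad R_{-l}=(\beta I+G_l)^{1/2},\qquad \psi(X)=\sum_{k,l}\frac{\|R_kXR_{-l}\|_F^2}{k+l}.
$$
For a projector $X$, we have $\|[F_k,X]\|_F^2=2\operatorname{tr}X-2\operatorname{tr}(XF_kXF_k)$. Expanding $\psi$ with $X^2=X$ therefore gives $\varphi(X)=\psi(X)+\operatorname{tr}(HX)$, where
$$
H=2\Bigl(\sum_kw_k\Bigr)I-\sum_{k,l}\Gamma_{kl}\bigl(\beta^2I+\beta F_k+\beta G_l\bigr).
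$$
The function $\psi$ is convex, and the projectors are the extreme points of $\{0\preceq X\preceq I\}$. Hence
$$
\varphi^\star=\max_{0\preceq X\preceq I}\{\psi(X)+\operatorname{tr}(HX)\}. \tag{A.3}
$$
On this set, $\psi(X)=O(N)$.

**Construction.** Take $2K+2$ blocks of dimension $N$, labelled $*,0,\pm1,\dots,\pm K$, and let $d=(K+1)N$. Subscripts $+$ and $-$ collect the positive and negative blocks. Define the following matrices.

- $D$ is block diagonal. It equals $jI$ on block $j$ and zero on block $*$.
- $\Pi_-$ projects onto the negative blocks.
- $C_0$ has blocks $(C_0)_{0j}=(C_0)_{j0}=R_j$ for $j=\pm1,\dots,\pm K$, and is zero elsewhere.
- $R_+=[R_1\cdots R_K]$, $R_-=[R_{-1}\cdots R_{-K}]$, and $R=[R_+\ R_-]$.

For a projector $P$, put $X=P_{00}$, $\Delta=P-\Pi_-$, and $e=\operatorname{tr}(D\Delta)$. For small $\eta>0$, define
$$
f(P)=-e+\eta\bigl\{\|PC_0P\|_F^2-2\operatorname{tr}(XR_-R_-^\top)\bigr\}+4\eta^2\operatorname{tr}(HX).
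$$
We claim that
$$
\max_{\operatorname{rank}P=d}f(P)=4\eta^2\varphi^\star+O(\eta^3N). \tag{A.4}
$$

**Expansion.** Block row $j$ of $\Delta$ is a block row of $P$ when $j>0$, and of $-(I-P)$ when $j<0$. Both $P$ and $I-P$ are projectors, so
$$
e=\sum_{j\ne0,*}|j|\,|\operatorname{tr}\Delta_{jj}|=\sum_{j\ne0,*}|j|\sum_i\|\Delta_{ji}\|_F^2 .
$$
Let $Z=P_{+-}$, with blocks $Z_{kl}=P_{k,-l}$, and let $V=[P_{0+}\ P_{0-}]$. Then
$$
e\ge\sum_{k,l}(k+l)\|Z_{kl}\|_F^2,\qquad e\ge\|V\|_F^2,\qquad e\ge\operatorname{tr}P_{++}+\operatorname{tr}(I-P_{--}). \tag{A.5}
$$
Block multiplication gives
$$
\begin{aligned}
\|PC_0P\|_F^2={}&2\operatorname{tr}(XR_-R_-^\top)+4\langle R_+^\top XR_-,Z\rangle+2\operatorname{tr}\bigl((VR^\top)^2\bigr)\\
&+2\langle R_+^\top XR_+,P_{++}\rangle-2\langle R_-^\top XR_-,I-P_{--}\rangle .
\end{aligned}
$$
By (A.5) and $0\preceq X\preceq I$, the last three terms total at most $4\|R\|_2^2\,e$ in absolute value. Thus, for a universal constant $b_1$,
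$$
\Bigl|f(P)+e-4\eta\sum_{k,l}\langle R_kXR_{-l},Z_{kl}\rangle-4\eta^2\operatorname{tr}(HX)\Bigr|\le b_1\eta e. \tag{A.6}
$$

**Upper bound in (A.4).** Suppose $b_1\eta\le1/2$. Insert the first inequality of (A.5) into (A.6) and complete the square in each $Z_{kl}$. Together with (A.3), this yields
$$
f(P)\le\frac{4\eta^2\psi(X)}{1-b_1\eta}+4\eta^2\operatorname{tr}(HX)\le4\eta^2\varphi^\star+O(\eta^3N).
$$

**Lower bound in (A.4).** Let $X$ be a projector attaining $\varphi^\star$. Set $Z^\circ_{kl}=2\eta R_kXR_{-l}/(k+l)$, so that $\|Z^\circ\|_2=O(\eta)$. Let $P$ be the direct sum of $I-X$ on block $*$, of $X$ on block $0$, and of the projector onto the graph $\{(Z^\circ y,y)\}$ in the positive and negative blocks. Its rank is $N+KN=d$.

With $S=(I+Z^{\circ\top}Z^\circ)^{-1}$, we have
$$
P_{++}=Z^\circ SZ^{\circ\top}\preceq Z^\circ Z^{\circ\top},\qquad I-P_{--}=I-S\preceq Z^{\circ\top}Z^\circ,\qquad Z=Z^\circ S .
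$$
Hence $e\le\sum_{k,l}(k+l)\|Z^\circ_{kl}\|_F^2=4\eta^2\psi(X)$ and $\|Z-Z^\circ\|_F=O(\eta^3\sqrt N)$. By (A.6),
$$
f(P)\ge-4\eta^2(1+b_1\eta)\psi(X)+8\eta^2\psi(X)+4\eta^2\operatorname{tr}(HX)-O(\eta^4N).
$$
The right side is $4\eta^2\varphi^\star-O(\eta^3N)$, which proves (A.4).

**Conclusion.** Fix a constant $\eta$ so small that the error in (A.4) is at most $c_1\eta^2N$. Approximating $\max f$ within $3c_1\eta^2N$ is then NP-hard. Up to a known additive constant, $f/\eta$ is the objective in (A.2), with $A_0$ equal to $-D/\eta$ plus the matrix $4\eta H-2R_-R_-^\top$ on block $0$. Both $A_0$ and $C_0$ have bounded norm, and $d=15N$. $\square$

### A.3 Realization as an anchored problem

*Proof of Theorem 4.1.* Let $b=b_0+2$ and set
$$
C=C_0+bI\succeq2I,\qquad A=\tfrac12A_0-bC_0+2b^2I\succeq I,\qquad
M=\begin{bmatrix}A+I&A^{1/2}\\A^{1/2}&C\end{bmatrix}.
$$
Then $M\succeq I$ and $\|M\|_2=O(1)$. Anchor the first $2d$ coordinates on both sides. Since $C\succeq0$,
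$$
\|PCQ\|_F^2=\langle C^{1/2}PC^{1/2},\,C^{1/2}QC^{1/2}\rangle\le\tfrac12\bigl(\|PCP\|_F^2+\|QCQ\|_F^2\bigr).
$$
So (2.2) has a minimizer with $P=Q$. Moreover,
$$
\ell(P,P)=2\operatorname{tr}A+\|C\|_F^2-5b^2d-\bigl\{\operatorname{tr}(A_0P)+\|PC_0P\|_F^2\bigr\}.
$$
By Lemma A.2, approximating $\mathrm{OPT}(M)$ within $c_2d$ is NP-hard.

Rescale $M$ by a constant so that $\|M\|_2\le1/2$, and round it to a symmetric rational matrix within Frobenius distance $1/d$. For large $d$, the result satisfies $0\preceq M\preceq I$. Because $\sqrt{\mathrm{OPT}}$ is a distance function, rounding changes $\mathrm{OPT}$ by $o(1)$. This proves the additive claim.

Since $\mathrm{OPT}(M)\le\|M\|_F^2\le4d$, the multiplicative claim follows after decreasing $c$. Finally, Remark 2.1 lets us pad the anchors and their complements equally until $d\le p^\theta$. $\square$

## Appendix B. Proof of Theorem 4.2

### B.1 Convexity and duality

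**Lemma B.1.** *The function $\Phi$ is convex, $\Lambda$ is concave, and $\min_{\mathcal D}\Phi=\max_Z\Lambda(Z)$. Moreover, $\Psi\le\rho\,\Phi$ on $\mathcal D$.*

*Proof.* Define
$$
\Phi_Z(X)=\langle A+CC^\top-2ZZ^\top,X_1\rangle+\langle B+C^\top C-2(C-Z)^\top(C-Z),X_2\rangle .
$$
This is linear in $X$ and, for $X\in\mathcal D$, concave in $Z$. Ky Fan's principle gives $\min_{\mathcal D}\Phi_Z=\Lambda(Z)$, so $\Lambda$ is concave.

With $\zeta_{ij}=u_i^\top Zv_j$,
$$
\Phi_Z(X)=\langle A,X_1\rangle+\langle B,X_2\rangle+\sum_{i,j}\bigl\{(x_i+y_j)c_{ij}^2-2x_i\zeta_{ij}^2-2y_j(c_{ij}-\zeta_{ij})^2\bigr\}.
$$
Each summand is maximized at $\zeta_{ij}=c_{ij}y_j/(x_i+y_j)$, with value $c_{ij}^2(x_i^2+y_j^2)/(x_i+y_j)$. Thus $\Phi=\max_Z\Phi_Z$ is convex. The maximizer lies in the ball $\|Z\|_F\le\|C\|_F$.

The minimax theorem on this ball gives a $Z$ with $\Lambda(Z)=\min_{\mathcal D}\Phi$. No other $Z$ does better, since $\Phi_Z\le\Phi$.

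Finally, $4\rho(\rho-1)=1$, so for $x\ge y\ge0$,
$$
\rho(x^2+y^2)-x(x+y)=\bigl(\sqrt{\rho-1}\,x-\sqrt\rho\,y\bigr)^2\ge0.
$$
Since $A,B\succeq0$, comparing term by term gives $\Psi\le\rho\Phi$. $\square$

### B.2 Rounding to exact ranks

**Lemma B.2.** *Let $X\in\mathcal D$ and $\gamma>0$. The merge and split updates, started at $X$, produce rank-$d$ projectors with*
$$
\ell(P,Q)\le\Psi(X)+\gamma\nu/4
$$
*after at most $2\nu^4\{\Psi(X)/\gamma+\nu/4\}$ splits. In particular, $\mathrm{OPT}(M)=\min_{\mathcal D}\Psi$.*

*Proof.* The potential $J$ is nonnegative and starts at most $\Psi(X)+\gamma\nu/4$. It equals $\ell$ when $z$ is integral. It therefore suffices to show that a merge never increases $J$, and that each split lowers it by at least $\gamma/(2\nu^4)$.

**Merge.** Fix the eigenbases and a permutation that sorts $z$ decreasingly. The vectors in $[0,1]^\nu$ sorted by this permutation form a simplex, whose vertices are the indicators of the $\nu+1$ initial segments. Intersect the simplex with the two trace equations. On the resulting polytope, $\Psi$ is linear and $J$ is concave. Some vertex therefore has no larger value of $J$.

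In barycentric coordinates, the polytope is defined by nonnegativity and three equations with integer right-hand sides. The coefficient columns are $(1,a,b)^\top$, with integers $0\le a\le m$ and $0\le b\le n$. Each vertex is supported on at most three independent columns, so the $O(\nu^3)$ vertices can be enumerated.

Every minor of the coefficient matrix has absolute value at most $\nu^2$. By Cramer's rule, the coordinates of a vertex have a common denominator at most $\nu^2$. After a merge, therefore,
$$
\text{distinct values among }0,\,1,\,z_1,\dots,z_\nu\text{ differ by at least }\nu^{-2}. \tag{B.1}
$$

**Split.** Suppose $z$ is not integral. For each value $t\in(0,1)$ taken by $z$, compute an SVD of the submatrix $(c_{ij})_{x_i=t,\ y_j=t}$ and rotate the two eigenbases accordingly. This changes neither $X$ nor $J$.

Partition the fractional coordinates into *atoms*. An atom is either a row–column pair on the diagonal of one of these SVDs, or a leftover single row or column. Then
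$$
c_{ij}=0\quad\text{if }x_i=y_j\in(0,1)\text{ and }i,j\text{ lie in different atoms.} \tag{B.2}
$$
Give an atom the type $(1,1)$, $(1,0)$ or $(0,1)$, according to its numbers of rows and columns. Both traces are integers, so
$$
\sum_{\text{atoms}}(\text{value})\cdot(\text{type})\in\mathbb Z^2.
$$
Any two distinct types form a basis of the lattice $\mathbb Z^2$. If the atoms' types were linearly independent, their values would therefore be integers, a contradiction.

Hence either two atoms share a type, or all three types occur. In the first case, give those two atoms the signs $+1$ and $-1$. In the second, give one row atom and one column atom the sign $+1$, and one pair the sign $-1$. This defines $g\in\{0,\pm1\}^\nu$, constant on atoms and zero on integral coordinates. Its row entries sum to zero, its column entries sum to zero, and $\|g\|_2^2\ge2$.

Let $\tau_0=1/(2\nu^2)$ and $|\tau|\le\tau_0$. By (B.1), the point $z+\tau g$ is feasible and reverses no strict inequality between coordinates. By (B.2), every row–column tie that it breaks has $c_{ij}=0$. Thus $\Psi$ is affine in $\tau$ on this interval, and
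$$
\tfrac12\{J(z+\tau_0g)+J(z-\tau_0g)\}=J(z)-\gamma\tau_0^2\|g\|_2^2\le J(z)-\frac{\gamma}{2\nu^4}.
$$
The split moves to the better of these two points. This proves the first claim.

Letting $\gamma\to0$ gives $\mathrm{OPT}(M)\le\min_{\mathcal D}\Psi$. The reverse inequality holds because $\Psi=\ell$ at projectors. $\square$

*Proof of Theorem 4.2.* Since $\Phi=\ell$ at projectors, Lemmas B.1 and B.2 give
$$
\Lambda^\star=\min_{\mathcal D}\Phi\le\mathrm{OPT}(M)=\min_{\mathcal D}\Psi\le\rho\,\Lambda^\star.
$$
By Lemma 4.3, $\mathrm{OPT}\le\ell_0\le2\,\mathrm{OPT}$. The loss of Algorithm 1 is therefore at most
$$
\rho\bigl(\Lambda^\star+\epsilon\ell_0/8\bigr)+\epsilon\ell_0/4\le(\rho+\epsilon)\,\mathrm{OPT}(M).
$$
The initial value of $\Psi$ is $O(\ell_0)$, so there are $O(\nu^5/\epsilon)$ splits.

For Step 2, the explicit maximizer in Lemma B.1 supplies a subgradient of $\Phi$ of norm $O(\|M\|_F^2)$. The set $\mathcal D$ has an eigenvalue separation oracle. Within its affine hull, it contains a ball of radius $1/\nu$ about $((1-d/m)I,(1-d/n)I)$. The ellipsoid method therefore applies. $\square$

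## Appendix C. The Two-SVD Fit and the Optimization Error

*Proof of Lemma 4.3.* **Part 1.** By (2.2),
$$
\ell(\widehat P,\widehat Q)\le\|(I-\widehat P)[M_{21}\ C]\|_F^2+\Bigl\|\begin{bmatrix}M_{12}\\C\end{bmatrix}(I-\widehat Q)\Bigr\|_F^2.
$$
Each term is at most $\mathrm{OPT}(M)$, by (2.1) and the Eckart–Young theorem.

**Part 2.** Both $C(I-\widehat Q)$ and $M_{12}(I-\widehat Q)$ have spectral norm at most $\sigma_R$. For any rank-$d$ projectors $P,Q$, the choice of $\widehat P$ gives
$$
\|PM_{21}\|_F^2+\|PCQ\|_F^2\le\|\widehat P[M_{21}\ C]\|_F^2\le\|\widehat PM_{21}\|_F^2+\|\widehat PC\widehat Q\|_F^2+d\sigma_R^2.
$$
Let $\Pi$ project onto the column space of $M_{12}Q$, which has dimension at most $d$. Then
$$
\|M_{12}Q\|_F^2\le\|\Pi M_{12}\|_F^2\le\|M_{12}\widehat Q\|_F^2+d\sigma_R^2.
$$
Adding the two bounds gives $\ell(\widehat P,\widehat Q)\le\ell(P,Q)+2d\sigma_R^2$. Transposition gives the same bound with $\sigma_L$.

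**Part 3.** The lower bound follows from (2.1). Parrott's theorem states that
$$
\min_{E_{11}}\left\|\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix}\right\|_2=\max\left\{\|[E_{21}\ E_{22}]\|_2,\ \left\|\begin{bmatrix}E_{12}\\E_{22}\end{bmatrix}\right\|_2\right\}.
$$
Apply it to $M-L$, partitioned by the enlarged fitting spaces and their complements. The upper-left block is free, and the two norms on the right are $\sigma_L$ and $\sigma_R$. $\square$

*Proof of Corollary 4.4.* If $L\in\mathcal A_d$, then (2.1) gives $\sigma_R\le\|W\|_2$ for the matrix $Y$. Lemma 4.3 now gives the upper bound.

For the lower bound, take $Y=M$ from Theorem 4.1, and let $L$ project onto the first $r_1+d$ coordinates. Both matrices lie between $0$ and $I$, so $\|W\|_2\le1$. A gap $\varepsilon_{\rm opt}\le\frac c2d\|W\|_2^2$ would then approximate $\mathrm{OPT}(M)$ within $cd$.

In the notation of Chen et al., this instance has source $L^{(1)}=I_{r_1}$, exact anchors, zero sparse components, and edit budget zero. Since $p=2r_1$, the choice $\mu_0=\sqrt2$ makes every row-norm condition automatic. Their Assumption 1 therefore holds, and their feasible set is $\mathcal A_d\times\{0\}$. $\square$

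## Appendix D. Proof of Corollary 5.1

*Proof.* The inherited block of $\widehat L$ is $Y_{11}$, so it contributes exactly $\|U_0^\top WV_0\|_F^2$. Below, Frobenius norms and inner products run over the other three blocks, indexed by $b$.

Put $\mathcal B=\mathrm{OPT}(\Theta)$, attained at $L^\star$. Let $w=\|W\|_2$, $\tau=\epsilon/100$, and $E=\Theta-T$. Note that $k-d\ge d/\tau^2$.

**Controlling the pilot residual.** Let $R=Y-T$, so that $E=R-W$. Each block $L^\star_b$ has rank at most $d$, which gives $\sum_{i>d}\sigma_i(\Theta_b)^2\le\mathcal B$. Weyl's inequality then yields
$$
\|R_b\|_2=\sigma_{k+1}(Y_b)\le\tau\sqrt{\mathcal B/d}+w.
$$
Let $\Pi_b$ project onto the column space of $T_b$, so that $\Pi_bR_b=0$. For $L\in\mathcal A_d$, the matrix $(I-\Pi_b)(L_b-T_b)$ has rank at most $d$, and $L_b-T_b$ has rank at most $k+d$. Hence
$$
|\langle E_b,L_b-T_b\rangle|\le\bigl(\sqrt d\,\|R_b\|_2+\sqrt{k+d}\,w\bigr)\|L_b-T_b\|_F .
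$$
Summing over the three blocks gives $|\langle E,L-T\rangle|\le\xi\|L-T\|_F$, where $\xi^2=6\tau^2\mathcal B+24(k+d)w^2$. By Young's inequality, every $L\in\mathcal A_d$ satisfies
$$
\bigl|\|L-\Theta\|_F^2-\|L-T\|_F^2-\|E\|_F^2\bigr|\le\tau\|L-T\|_F^2+\xi^2/\tau. \tag{D.1}
$$

**Transferring the ratio.** Let $\alpha=\rho+\epsilon/2\le2$ and $\alpha'=\alpha(1+\tau)/(1-\tau)$. Then $1\le\alpha'\le\alpha+8\tau\le6$. Apply (D.1) to $\widehat L$, then Theorem 4.2 to $T$, then (D.1) to $L^\star$:
$$
\begin{aligned}
\|\widehat L-\Theta\|_F^2&\le\alpha'\bigl\{(1-\tau)\|L^\star-T\|_F^2+\|E\|_F^2\bigr\}+\xi^2/\tau\\
&\le\alpha'\mathcal B+7\xi^2/\tau\\
&\le(\alpha+50\tau)\mathcal B+O(\tau^{-3})\,dw^2.
\end{aligned}
$$
Since $\alpha+50\tau=\rho+\epsilon$, the stated bound follows.

**Dimension and hardness.** The lower block row and the right block column of $T$ each have rank at most $2k$. After rotating the anchor complements, Remark 2.1 reduces the problem to $m,n\le2k$. Finally, taking $W=0$ turns any estimator with leading constant $1+c$ into a $(1+c)$-approximation algorithm, which Theorem 4.1 excludes unless $\mathsf P=\mathsf{NP}$. $\square$
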